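# CPnP Revisited: An Elementary Consistency Proof for the Bias-Eliminated Pose Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Perspective-n-Point (PnP) problem asks for the pose of a calibrated camera from $n$ point correspondences. Zeng et al. showed that their closed-form solver, CPnP, converges to the true pose as $n$ grows. Their proof rests on the consistency of a noise variance estimate, a generalized eigenvalue, which they quote from the system identification literature. We give a self-contained proof that removes this prerequisite. Specifically, completing a square places the estimate in an explicit ellipsoid whose boundary passes through the true parameter. Chebyshev's inequality then shows that the ellipsoid shrinks. No perturbation result for eigenvalues, eigenvectors or matrix inverses is needed. The same inequality gives the $1/\sqrt n$ rate and the consistency of the variance estimate.**

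## I. Introduction

The PnP problem is to recover the rotation and translation of a calibrated camera from $n$ known 3D points and their noisy images. Clearing denominators makes the projection equations linear, but it also moves noise into the regressor and biases least squares. Zeng, Chen, Mu, Shi and Wu [1] estimate the noise variance and subtract the bias. Their main theorem states that the resulting estimate is consistent, and their appendix obtains the rate $1/\sqrt n$.

The proof in [1] has four stages. It quotes [2, Lemma 2] for the $\sqrt n$-consistency of the variance estimate $\hat\sigma^2$. It analyzes an auxiliary estimator built from the noise-free regressor. It compares noisy and noise-free moments. Finally, it passes all the errors through a matrix inverse. The first stage, which concerns the smallest root of a random $12\times12$ determinant, is not proved there.

In this paper, we keep only the moment comparison and replace the other three stages by one short deterministic lemma. The key is to compare $\hat\sigma^2$ with a weighted mean $s$ of the realized squared noises, instead of with the true variance. For this $s$, the bias-corrected cost vanishes exactly at the true parameter. A sign change gives $\hat\sigma^2\le s$, so the same cost is nonpositive at the estimate. As the cost is a convex quadratic, this bounds the error.

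The theorem and the estimator are those of [1], so we report no new experiments. Our contributions are: (*i*) a direct proof of the theorem and its rate, including the rank condition that [1] leaves implicit; (*ii*) a finite-sample error bound, from which the consistency of $\hat\sigma^2$ follows as a by-product.

## II. Related Works

The closest works are [1] and its source [2], which treats rational systems. Later papers keep their order of argument. The comparison with a noise-free estimator is reused for inertial odometry in [3], and the point-and-line solver [4] refers to [1] for the variance of point noises. For relative pose, [5] first proves the consistency of a variance estimate of the form $1/\lambda_{\max}(\mathbf Q^{-1}\mathbf S)$ and then appeals to the continuity of eigenvectors.

A second line of work concerns total least squares, which minimizes a ratio of two quadratics [6]. Its consistency was studied by Gleser [7], and by Shklyar [8] through a perturbation bound for generalized eigenvectors. These two papers assume that all rows have the same error covariance, which fails for CPnP.

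Two ideas used below are classical. Replacing a ratio by a parametrized difference is Dinkelbach's method [9], applied to regularized total least squares in [10]. Comparing the cost at the estimate with the cost at the truth is the "basic inequality" of least-squares theory [11]. Our step is to combine them at the random level $s$. We are not aware of an earlier proof of the CPnP theorem along these lines.

## III. Problem Formulation

**Notations:** A superscript $o$ marks a true value. For a vector $\mathbf a$, $[\mathbf a]_{i:j}$ is a subvector, $\|\mathbf a\|$ is the Euclidean norm, and $\tilde{\mathbf a}=[\mathbf a^\top\ 1]^\top$. The all-ones vector in $\mathbb R^{2n}$ is $\mathbf 1$. We write $X_n=O_p(r_n)$ if $X_n/r_n$ is bounded in probability.

The camera has focal lengths $f_x,f_y>0$, rotation $\mathbf R^o=[\mathbf r_1\ \mathbf r_2\ \mathbf r_3]^\top$ and translation $\mathbf t^o=[t_1\ t_2\ t_3]^\top$. Image coordinates are measured from the principal point. The depth $z(\mathbf p)$ and the ideal image $\mathbf q^o(\mathbf p)$ of a world point $\mathbf p$ are defined by

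$$
\mathbf P^o\tilde{\mathbf p}=z(\mathbf p)\,\tilde{\mathbf q}^o(\mathbf p),\qquad \mathbf P^o={\rm diag}(f_x,f_y,1)\,[\mathbf R^o\ \ \mathbf t^o]. \tag{1}
$$

Let $\mathbf p_1,\mathbf p_2,\ldots$ be known, nonrandom points of positive depth. We observe

$$
\mathbf q_i=[u_i\ v_i]^\top=\mathbf q^o(\mathbf p_i)+\boldsymbol\epsilon_i,\qquad i=1,\ldots,n .
$$

**Assumption 1.** The $\boldsymbol\epsilon_i$ are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I_2)$ vectors, where $\sigma^2<\infty$ is unknown.

## IV. Bias-Eliminated Solution: Definition and Consistency

In this section, we recall the linear equations and the estimator of [1]. We then state the theorem and transfer it to the pose.

### A. Linear Measurement Equations

Let $\bar{\mathbf p}=\frac1n\sum_{i=1}^n\mathbf p_i$ and $\alpha=1/z(\bar{\mathbf p})$. The parameter to be estimated is

$$
\boldsymbol\theta^o=\alpha\,[\mathbf r_3^\top\ \ \mathbf r_1^\top\ \ t_1\ \ \mathbf r_2^\top\ \ t_2]^\top\in\mathbb R^{11}.
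$$

Stack the $\mathbf q_i$ into $\mathbf b\in\mathbb R^{2n}$ and the $\boldsymbol\epsilon_i$ into $[\eta_1\ \cdots\ \eta_{2n}]^\top$. Form $\mathbf A,\mathbf G\in\mathbb R^{2n\times11}$ by stacking the blocks

$$
\mathbf A_i=\begin{bmatrix}-u_i(\mathbf p_i-\bar{\mathbf p})^\top& f_x\tilde{\mathbf p}_i^\top&\mathbf 0_{1\times4}\\ -v_i(\mathbf p_i-\bar{\mathbf p})^\top&\mathbf 0_{1\times4}& f_y\tilde{\mathbf p}_i^\top\end{bmatrix},\qquad
\mathbf G_i=\begin{bmatrix}-(\mathbf p_i-\bar{\mathbf p})^\top&\mathbf 0_{1\times8}\\ -(\mathbf p_i-\bar{\mathbf p})^\top&\mathbf 0_{1\times8}\end{bmatrix}.
$$

Define $\mathbf B_i$ and $\mathbf B$ like $\mathbf A_i$ and $\mathbf A$, with $\mathbf q^o(\mathbf p_i)$ in place of $\mathbf q_i$. Since $\alpha z(\mathbf p_i)=1+\alpha\mathbf r_3^\top(\mathbf p_i-\bar{\mathbf p})$, multiplying (1) by $\alpha$ gives $\mathbf B_i\boldsymbol\theta^o=\mathbf q^o(\mathbf p_i)$. Hence the rows $\mathbf a_k^\top,\boldsymbol\beta_k^\top,\mathbf g_k^\top$ of $\mathbf A,\mathbf B,\mathbf G$ satisfy

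$$
\mathbf a_k=\boldsymbol\beta_k+\eta_k\mathbf g_k,\qquad b_k-\mathbf a_k^\top\boldsymbol\theta^o=\eta_kd_k,\qquad d_k:=1-\mathbf g_k^\top\boldsymbol\theta^o. \tag{2}
$$

Centering gives $\mathbf G^\top\mathbf 1=\mathbf 0$, so for every $\boldsymbol\theta$,

$$
\|\mathbf 1-\mathbf G\boldsymbol\theta\|^2=2n+\|\mathbf G\boldsymbol\theta\|^2\ge2n. \tag{3}
$$

### B. The Estimator and Its Consistency

The variance estimate $\hat\sigma^2$ of [1] is the smallest real root of $h(\lambda)=\det\mathbf H(\lambda)$, where

$$
\mathbf H(\lambda)=\frac1n\Big([\mathbf A\ \mathbf b]^\top[\mathbf A\ \mathbf b]-\lambda\,[\mathbf G\ \mathbf 1]^\top[\mathbf G\ \mathbf 1]\Big).
$$

The bias-eliminated solution is

$$
\hat{\boldsymbol\theta}_n^{\rm BE}=\big(\mathbf A^\top\mathbf A-\hat\sigma^2\mathbf G^\top\mathbf G\big)^{-1}\big(\mathbf A^\top\mathbf b-\hat\sigma^2\mathbf G^\top\mathbf 1\big). \tag{4}
$$

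The second assumption of [1] is worded informally. It asks that the limiting distribution of the points not concentrate on a critical set, so that the camera matrix is unique. A *critical set* is a set on which a second camera produces the same images:

$$
\{\mathbf p:\ \mathbf P'\tilde{\mathbf p}\times\mathbf P^o\tilde{\mathbf p}=\mathbf 0\},
$$

where $\mathbf P'$ is a $3\times4$ matrix of rank three that is not a multiple of $\mathbf P^o$. Such sets are classified in [12, Ch. 22], but we need only the definition.

The proof in [1] uses the convergence of the distribution to pass to the limit in the second moments $\mathbf B^\top\mathbf B/n$. To make this explicit, let $\boldsymbol\xi(\mathbf p)=\tilde{\mathbf p}\otimes\tilde{\mathbf q}^o(\mathbf p)$ and $\boldsymbol\xi_i=\boldsymbol\xi(\mathbf p_i)$.

**Assumption 2.** The sample distribution of the points converges to a distribution $\mu$ on $\{z>0\}$, in the sense that $\frac1n\sum_{i=1}^n\boldsymbol\xi_i\boldsymbol\xi_i^\top$ tends to the finite matrix $\int\boldsymbol\xi\boldsymbol\xi^\top d\mu$. No critical set has $\mu$-measure one.

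For points in a compact region in front of the camera, the first part follows from weak convergence. Under Assumption 2, $\bar{\mathbf p}\to\mathbf m:=\int\mathbf p\,d\mu$ and $z(\mathbf m)=\int z\,d\mu>0$. Thus $\boldsymbol\theta^o$, which depends on $n$ through $\alpha$, converges too.

**Theorem 1.** *Under Assumptions 1–2, $\hat\sigma^2$ and $\hat{\boldsymbol\theta}_n^{\rm BE}$ are well defined with probability tending to one, and*

$$
\hat{\boldsymbol\theta}_n^{\rm BE}-\boldsymbol\theta^o\to\mathbf 0,\qquad\hat\sigma^2-\sigma^2\to0\qquad\text{in probability.}
$$

*If $\frac1n\sum_{i=1}^n\|\boldsymbol\xi_i\|^4$ is bounded, both errors are $O_p(1/\sqrt n)$.*

Appendix A gives the deterministic bound, Appendix B verifies the rank condition, and Appendix C completes the proof.

The first limit is [1, Theorem 1]. The rate is derived in [1] from a lemma on sums with uniformly bounded variances, which presupposes bounded rows of $\mathbf B$. In that case $\mathbf p_i$ and $\mathbf q^o(\mathbf p_i)=\mathbf B_i\boldsymbol\theta^o$ are bounded, so our condition for the rate holds.

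### C. Pose Recovery

With $\boldsymbol\theta=\hat{\boldsymbol\theta}_n^{\rm BE}$ and $\mathbf T=\big[[\boldsymbol\theta]_{4:6}\ \ [\boldsymbol\theta]_{8:10}\ \ [\boldsymbol\theta]_{1:3}\big]^\top$, the pose estimate of [1] is

$$
\hat{\mathbf R}=\frac{\mathbf T}{(\det\mathbf T)^{1/3}},\qquad
\hat{\mathbf t}=\frac{\big[[\boldsymbol\theta]_7\ \ [\boldsymbol\theta]_{11}\ \ 1-\bar{\mathbf p}^\top[\boldsymbol\theta]_{1:3}\big]^\top}{(\det\mathbf T)^{1/3}}.
$$

This function of $(\boldsymbol\theta,\bar{\mathbf p})$ returns the true pose at $(\boldsymbol\theta^o,\bar{\mathbf p})$. It is smooth near the limit of that pair, where $\det\mathbf T=z(\mathbf m)^{-3}>0$. The pose therefore inherits both the consistency and the rate. Projecting $\hat{\mathbf R}$ onto ${\rm SO}(3)$ at most doubles its Frobenius error, by the triangle inequality.

## V. Conclusion

We proved the consistency of the CPnP solution, with its rate, by completing a square and applying the intermediate value theorem and Chebyshev's inequality. The only bound on the variance estimate that the argument needs is the deterministic inequality $\hat\sigma^2\le s$. Gaussianity is not essential: the proof is unchanged for independent, centered $\eta_k$ with a common variance and bounded fourth moments.

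## Appendix A: A Deterministic Error Bound

Define the bias-corrected cost and the matrix of its quadratic part:

$$
F_\lambda(\boldsymbol\theta)=\frac1n\Big(\|\mathbf b-\mathbf A\boldsymbol\theta\|^2-\lambda\|\mathbf 1-\mathbf G\boldsymbol\theta\|^2\Big),\qquad
\mathbf M_\lambda=\frac1n\big(\mathbf A^\top\mathbf A-\lambda\mathbf G^\top\mathbf G\big).
$$

Thus $F_\lambda(\boldsymbol\theta)=[\boldsymbol\theta^\top\ {-1}]\,\mathbf H(\lambda)\,[\boldsymbol\theta^\top\ {-1}]^\top$, and $\mathbf M_\lambda$ is the leading $11\times11$ block of $\mathbf H(\lambda)$. Put

$$
s=\frac{\sum_kd_k^2\eta_k^2}{\sum_kd_k^2}\ge0,\qquad \mathbf w=\frac1n\sum_kd_k(\eta_k\mathbf a_k-s\,\mathbf g_k),
$$

where $\sum_kd_k^2\ge2n$ by (3). By (2), $F_s(\boldsymbol\theta^o)=0$, and expanding the squares gives

$$
F_s(\boldsymbol\theta^o+\mathbf e)=\mathbf e^\top\mathbf M_s\mathbf e-2\mathbf w^\top\mathbf e\qquad\text{for all }\mathbf e\in\mathbb R^{11}. \tag{5}
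$$

**Lemma 1.** *If $\mathbf M_s\succeq\gamma\mathbf I$ with $\gamma>0$, then $\hat\sigma^2$ and $\hat{\boldsymbol\theta}_n^{\rm BE}$ are well defined, and*

$$
\|\hat{\boldsymbol\theta}_n^{\rm BE}-\boldsymbol\theta^o\|\le\frac{2\|\mathbf w\|}{\gamma},\qquad 0\le s-\hat\sigma^2\le\frac{\|\mathbf w\|^2}{2\gamma}.
$$

*Proof.* For $\lambda\le s$ we have $\mathbf M_\lambda\succeq\mathbf M_s\succ0$. Completing the square shows that $F_\lambda$ is minimized at $\mathbf M_\lambda^{-1}(\mathbf A^\top\mathbf b-\lambda\mathbf G^\top\mathbf 1)/n$, and that its minimum is the Schur complement of $\mathbf M_\lambda$ in $\mathbf H(\lambda)$. Hence

$$
h(\lambda)=\det(\mathbf M_\lambda)\,\min_{\boldsymbol\theta}F_\lambda(\boldsymbol\theta),\qquad\lambda\le s. \tag{6}
$$

For $\lambda<0$, (3) gives $F_\lambda\ge-2\lambda>0$, so $h(\lambda)>0$. On the other hand, $F_s(\boldsymbol\theta^o)=0$ gives $h(s)\le0$. Therefore the polynomial $h$ has a smallest real root $\hat\sigma^2$, and it lies in $[0,s]$.

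It follows that (4) is well defined and minimizes $F_{\hat\sigma^2}$, and (6) gives $F_{\hat\sigma^2}(\hat{\boldsymbol\theta}_n^{\rm BE})=0$. By (3), raising $\lambda$ from $\hat\sigma^2$ to $s$ lowers the cost by at least $2(s-\hat\sigma^2)$. With $\mathbf e=\hat{\boldsymbol\theta}_n^{\rm BE}-\boldsymbol\theta^o$ in (5), we obtain

$$
\gamma\|\mathbf e\|^2-2\|\mathbf w\|\,\|\mathbf e\|\ \le\ F_s(\hat{\boldsymbol\theta}_n^{\rm BE})\ \le\ -2(s-\hat\sigma^2)\ \le\ 0 .
$$

The left-hand side is nonpositive, which gives the first bound. It is also at least $-\|\mathbf w\|^2/\gamma$, which gives the second. ∎

*Remark.* In [1] the minimum is taken over all roots of $h$. This is the same number, because in the setting of Lemma 1 all roots are real. Indeed, $\mathbf M_{-1}\succ0$ and $h(-1)>0$ give $\mathbf H(-1)\succ0$. A complex null vector $\mathbf x\neq\mathbf 0$ of $\mathbf H(\lambda)$ then satisfies $(\lambda+1)\|[\mathbf G\ \mathbf 1]\mathbf x\|^2/n=\mathbf x^*\mathbf H(-1)\mathbf x>0$.

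## Appendix B: Rank of the Noise-Free Regressor

**Lemma 2.** *Under Assumption 2, $\mathbf B^\top\mathbf B/n$ converges to a positive definite matrix $\mathbf Q$.*

*Proof.* The entries of $\mathbf B_i$ are linear in $\boldsymbol\xi_i$, with coefficients that converge because $\bar{\mathbf p}\to\mathbf m$. So the limit $\mathbf Q$ exists, and for $\mathbf e\in\mathbb R^{11}$,

$$
\mathbf e^\top\mathbf Q\mathbf e=\int\big\|[\mathbf I_2\ \ {-\mathbf q^o(\mathbf p)}]\,\mathbf L\tilde{\mathbf p}\big\|^2d\mu,\qquad
\mathbf L\tilde{\mathbf p}:=\begin{bmatrix}f_x[\mathbf e]_{4:7}^\top\,\tilde{\mathbf p}\\ f_y[\mathbf e]_{8:11}^\top\,\tilde{\mathbf p}\\ [\mathbf e]_{1:3}^\top(\mathbf p-\mathbf m)\end{bmatrix}.
$$

Suppose the integral is zero. The kernel of $[\mathbf I_2\ \ {-\mathbf q^o(\mathbf p)}]$ is spanned by $\mathbf P^o\tilde{\mathbf p}$, so $\mathbf L\tilde{\mathbf p}\times\mathbf P^o\tilde{\mathbf p}=\mathbf 0$ for $\mu$-almost every $\mathbf p$. The same holds with $\mathbf L$ replaced by $\mathbf P'=\mathbf P^o+\tau\mathbf L$, which has rank three for small $\tau\ne0$.

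By Assumption 2, $\mathbf P'$ is a multiple of $\mathbf P^o$, so $\mathbf L=\kappa\mathbf P^o$ for some $\kappa$. Applying the third row to $\tilde{\mathbf m}$ gives $0=\kappa z(\mathbf m)$. Hence $\mathbf L=\mathbf 0$, and so $\mathbf e=\mathbf 0$. ∎

## Appendix C: Consistency of $\hat{\boldsymbol\theta}_n^{\rm BE}$

It remains to estimate $s$, $\mathbf w$ and $\mathbf M_s$. This is a moment comparison of the kind made in [1, Appendix B]. Let

$$
\rho_n=\frac1n\Big(\sum_{i=1}^n\|\boldsymbol\xi_i\|^4\Big)^{1/2}.
$$

Since $\frac1n\sum_i\|\boldsymbol\xi_i\|^2$ converges, $\|\boldsymbol\xi_n\|^2=o(n)$, and so

$$
\rho_n^2\le\Big(\frac1n\max_{i\le n}\|\boldsymbol\xi_i\|^2\Big)\Big(\frac1n\sum_{i=1}^n\|\boldsymbol\xi_i\|^2\Big)\to0 .
$$

Under the fourth-moment condition, $\rho_n=O(1/\sqrt n)$. It thus suffices to show that both errors are $O_p(\rho_n)$.

Substituting (2) into the definitions gives

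$$
\begin{aligned}
(s-\sigma^2)\,\frac1n\sum_kd_k^2&=\frac1n\sum_k(\eta_k^2-\sigma^2)\,d_k^2,\\
\mathbf w&=\frac1n\sum_k\Big[\eta_k\,d_k\boldsymbol\beta_k+(\eta_k^2-s)\,d_k\mathbf g_k\Big],\\
\mathbf M_s-\frac1n\mathbf B^\top\mathbf B&=\frac1n\sum_k\Big[\eta_k(\boldsymbol\beta_k\mathbf g_k^\top+\mathbf g_k\boldsymbol\beta_k^\top)+(\eta_k^2-s)\,\mathbf g_k\mathbf g_k^\top\Big].
\end{aligned}\tag{7}
$$

Because $\bar{\mathbf p}$ and $\boldsymbol\theta^o$ are bounded, $\|\boldsymbol\beta_k\|$, $\|\mathbf g_k\|$ and $|d_k|$ are at most a constant times $\|\boldsymbol\xi_i\|$, where $i=\lceil k/2\rceil$. Entry by entry, each noise factor in (7) therefore has a nonrandom coefficient $c_k$ with $|c_k|\le C\|\boldsymbol\xi_i\|^2$, where $C$ does not depend on $k$ or $n$. For such coefficients, the averages

$$
\frac1n\sum_kc_k\eta_k\qquad\text{and}\qquad\frac1n\sum_kc_k(\eta_k^2-\sigma^2)
$$

have mean zero and variance $O(\rho_n^2)$ by Assumption 1. By Chebyshev's inequality they are $O_p(\rho_n)$.

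The first line of (7) and $\frac1n\sum_kd_k^2\ge2$ now give $s-\sigma^2=O_p(\rho_n)$. Since $\frac1n\sum_k|c_k|=O(1)$, replacing $s$ by $\sigma^2$ on the right of the other two lines changes them by $O_p(\rho_n)$. Hence

$$
\mathbf w=O_p(\rho_n),\qquad\mathbf M_s=\frac1n\mathbf B^\top\mathbf B+O_p(\rho_n).
$$

By Lemma 2, we can fix $\gamma>0$ with $\mathbf Q\succeq2\gamma\mathbf I$. Then $\mathbf M_s\succeq\gamma\mathbf I$ with probability tending to one. On this event Lemma 1 applies, so both estimates are well defined, and

$$
\hat{\boldsymbol\theta}_n^{\rm BE}-\boldsymbol\theta^o=O_p(\rho_n),\qquad\hat\sigma^2=s+O_p(\rho_n^2)=\sigma^2+O_p(\rho_n).
$$

This proves Theorem 1. ∎
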